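# Learning Ranking Models under Assortment Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking (random utility) model on $n$ products can be learned from $\mathsf{poly}(\log n,1/\varepsilon)$ purchases when both the data and the error refer to uniformly random assortments. We determine the cost of learning when product $j$ is offered with probability $p_j$ in the data and with probability $q_j$ at prediction time. Let $\rho_j=|p_j-q_j|/(p_j+q_j-p_jq_j)$. The sample complexity is the number of Fourier bases $S$ with $\prod_{j\in S}\rho_j\ge\varepsilon$, up to $\mathsf{poly}(\log n,1/\varepsilon)$ factors and an arbitrarily small change in the exponent of $\varepsilon$. For instance, estimating a first-choice share from uniform assortments takes about $n^{\log_2(1/\varepsilon)}$ purchases. We also find a non-adaptive experiment with the optimal exponent when only a range for the $q_j$ is known, and show that adaptive experiments need quasi-polynomially many purchases as well.

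## 1 Introduction

A firm usually estimates a choice model in order to predict demand after its assortments change. For the ranking model (Block and Marschak, 1960; Farias et al., 2013), Song et al. (2024) used discrete Fourier analysis to show that $\mathsf{poly}(\log n,1/\varepsilon)$ purchases from uniformly random assortments suffice for learning. Their error is also averaged over uniform assortments. Their experiments move to other product distributions by refitting on a second data set, drawn from the new distribution. We ask what can be done without that second data set.

Suppose that products are offered independently, with probabilities $p_j$ in the data and $q_j$ at prediction time. Reweighting the data can cost a factor exponential in $n$. On the other hand, a ranking model is close to a sparse polynomial under each of the two distributions, so one might hope that the shift costs almost nothing. The true cost lies in between. Define

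$$\rho_j=\frac{|p_j-q_j|}{p_j+q_j-p_jq_j},\qquad N(t)=\#\Big\{S\subseteq[n]:\ \prod_{j\in S}\rho_j\ge t\Big\}.$$

Our main result (Theorems 1 and 3) is that, for every fixed $\eta\in(0,1)$ and all small $\varepsilon$, the optimal number $m^*$ of purchases satisfies

$$\varepsilon^{O(1)}\,N(\varepsilon^{1-\eta})\ \le\ m^*\ \le\ \varepsilon^{-O(1)}\,N(\varepsilon^{1+\eta})\,\log n .$$

This holds for each pair $(p,q)$ for which $p_j$, $1-p_j$ and $q_j$ are bounded away from zero. The algorithm returns a ranking model. The lower bound holds even for predicting the average sales of a single product.

Two consequences show the range of this formula. If uniform data are used to predict at a common offer probability $q\ne1/2$, the cost is roughly $n^{\ln(1/\varepsilon)/\ln(1/\rho)}$ with $\rho=|2q-1|/(1+q)$. If instead the $\rho_j$ decrease with $j$, a $\mathsf{poly}(\log n,1/\varepsilon)$ guarantee survives exactly when $\sum_j\rho_j^\alpha<\infty$ for some $\alpha$. The superpolynomial cost comes from heterogeneity: with $K$ customer types, $\mathsf{poly}(K,1/\varepsilon)\log n$ purchases suffice (Theorem 2).

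We then let the firm design its experiment, knowing only an interval that will contain every $q_j$ (Theorem 4). Among all non-adaptive designs, the best exponent is attained by offering each product independently with one probability, the midpoint of the interval in a hyperbolic metric. Uniform sampling is the optimal design for the interval $[1/5,1]$. Adaptivity can improve the exponent by at most a factor that depends on the interval.

### 1.1 Related works

The closest work is Song et al. (2024), from which we take the Fourier view of choice functions and the error measure.[1] Their result on ranking models is the case $p_j=q_j=1/2$, where $N\equiv1$. Feldman and Kothari (2014) obtained similar results for coverage functions, which are closely related to the coordinates of a ranking model. Chierichetti et al. (2018) and Susan et al. (2022) learn ranking models from chosen assortments, and Chierichetti et al. (2024) determine how large assortments must be to approximately determine the model. Yu et al. (2026) propose combinatorial designs for choice estimation, and Wang et al. (2023) study assortment shift empirically. We know of no earlier characterization of the cost of a given shift.

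A second line of work concerns transfer without a bounded density ratio. Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials. Loomba and Eckles (2026) use Fourier weights supported on an assumed set of interactions to move between Bernoulli designs in network experiments. Ranking models have only approximately low degree, and we assume nothing about their interactions. Low degree does suggest an upper bound of the form $n^{O(\log(1/\varepsilon))}$, and lower bounds of that form are known for statistical-query problems about conjunctions (Gupta et al., 2011; Feldman, 2012). Our contribution is the matching pair of bounds for every shift, including the constant in the exponent.

Several of our tools are borrowed. Bounding a generating function on the unit disc, and building hard instances from its Taylor coefficients, follows work on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Index sets like the one counted by $N$ occur in the approximation of holomorphic functions of many variables (Cohen et al., 2011). Our linear program is in the spirit of the Dantzig selector (Candès and Tao, 2007). The main new step is to continue the squared error analytically in two variables, one for each factor. Using one variable in our argument would give $N(\varepsilon^2)$ in place of $N(\varepsilon)$, which doubles the exponent.

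Section 2 fixes notation. Section 3 expresses the error under $q$ through Fourier coefficients under $p$. Section 4 gives the algorithms, and Section 5 gives the lower bounds and the optimal design. Proofs omitted from the text are in the appendix.

## 2 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon\le e^{-2}$ and $\Lambda=\ln(1/\varepsilon)$. We fix $\kappa\in(0,1/2]$ and assume

$$p\in[\kappa,1-\kappa]^n,\qquad q\in[\kappa,1]^n .$$

The letter $C$ and the $O(\cdot)$ notation hide constants that depend only on $\kappa$, unless stated otherwise.

### 2.1 Ranking models

An assortment is a vector $x\in\{0,1\}^n$. We work with the absence indicators $y_j=1-x_j$ and the monomials $y^T=\prod_{j\in T}y_j$. A customer is described by the list $(i_1,\dots,i_r)$, possibly empty, of products that she prefers to buying nothing. She buys the first one that is offered.

**Definition 1.** *Let $T_l=\{i_1,\dots,i_l\}$. The choice function of the list $(i_1,\dots,i_r)$ is*

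$$\sum_{l=1}^r\big(y^{T_{l-1}}-y^{T_l}\big)e_{i_l}\in\mathbb R^n. \tag{1}$$

*A ranking model $f$ is a convex combination of such functions. Its truncation $f^L$ is obtained by keeping the first $L$ entries of every list.*

Every $h:\{0,1\}^n\to\mathbb R$ has a unique expansion $\sum_Tc(T)y^T$, and we write $\|h\|_A=\sum_T|c(T)|$. This norm is submultiplicative because $y^Ty^U=y^{T\cup U}$. The next statement is read off from (1).

**Proposition 1.** *Let $f$ be a ranking model.*

1. *The function $f^L$ has degree at most $L$, and $\sum_i\|f_i^L\|_A\le2L$.*
2. *The function $f-f^L$ contains no monomial of degree below $L$. In each degree, its absolute coefficients, summed over all coordinates, total at most $2$.*

### 2.2 Fourier analysis under product distributions

We write $\mathbb E_p$ for expectation when the $x_j$ are independent with means $p_j$, and similarly $\mathbb E_q$. The means of $y_j$ are then $a_j=1-p_j$ and $b_j=1-q_j$. Our error measure is

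$$\mathrm{err}_q(f,g)=\big(\mathbb E_q\|f(x)-g(x)\|_2^2\big)^{1/2}.$$

For uniform $q$, this is the square root of the $L_2$ error of Song et al. (2024).

Let $\sigma_j=\sqrt{p_j(1-p_j)}\in[\kappa,1/2]$. The *Fourier bases* $\chi_S=\prod_{j\in S}(y_j-a_j)/\sigma_j$ are orthonormal under $p$ (O'Donnell, 2014). Thus $h=\sum_S\widehat h(S)\chi_S$, where $\widehat h(S)=\mathbb E_p[h\chi_S]$.

### 2.3 Analytic and probabilistic tools

For real $|a|<1$, the Möbius map $B_a(z)=(z-a)/(1-az)$ is a bijection of the closed unit disc, with inverse $B_{-a}$. The next two facts are proved in Appendix A.

**Fact 1.** *Let $a,b\in[0,1-\kappa]$ and $\gamma=1-\kappa^2/2$.*

1. *$|B_a(b)|\le1-\kappa$.*
2. *If $|z|\le1-\kappa$, then $|B_{-a}(z)|\le\gamma$.*
3. *$|B_a'|\le2/\kappa$ on the closed unit disc.*
4. *For each integer $k\ge1$, the absolute Taylor coefficients of $B_a(z)^k$ sum to at most $4k/\kappa$.*

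**Fact 2.** *If $v$ is the average of $l$ independent $[0,1]$-valued random variables, then $\mathbb E(v-\mathbb Ev)^{2k}\le(k/l)^k$ for each integer $k\ge1$.*

We also use the median-of-means estimator (Lugosi and Mendelson, 2019). If a random variable has variance at most $V$, it estimates the mean within $\tau$, with probability $1-\delta$, from $O((1+V/\tau^2)\ln(2/\delta))$ samples.

## 3 Fourier Representation of the Error under Shift

We first single out the Fourier bases that matter for a given shift. We then build a surrogate for the squared error under $q$ that can be estimated from data under $p$.

### 3.1 Shift-sensitive Fourier Bases

Put $\beta_j=B_{a_j}(b_j)$. Then $|\beta_j|=\rho_j$, so $\rho_j$ is the pseudo-hyperbolic distance between the two absence probabilities. By Fact 1, $\rho_j\le1-\kappa$.

**Definition 2.** *For $0<t\le1$, let $\mathcal F(t)=\{S\subseteq[n]:\prod_{j\in S}\rho_j\ge t\}$ and $N(t)=|\mathcal F(t)|$.*

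The family $\mathcal F(t)$ contains $\emptyset$ and is closed under taking subsets. Its members have size at most $\kappa^{-1}\ln(1/t)$.

**Example 1.** *Suppose the data are uniform and the target is the full assortment, so that $p_j=1/2$ and $q_j=1$. Then $\rho_j=1/2$, and $\mathcal F(t)$ consists of all sets of size at most $\log_2(1/t)$. The quantities to be predicted are the first-choice shares of the products.*

### 3.2 A Surrogate for the Squared Error

Set

$$L=\lceil C_0\Lambda\rceil,\quad D=\lceil\Lambda/\kappa\rceil,\quad t=\frac{\varepsilon}{32LD},\quad k=\lceil D\ln(1/t)\rceil,\quad\tau=\frac{\varepsilon^2}{256L}.$$

Since $k^2/\tau$ is bounded by a fixed polynomial in $L$ and $1/\varepsilon$, we can choose $C_0=C_0(\kappa)$ so that

$$\frac{6k^2\gamma^L}{1-\gamma}\le\tau. \tag{2}$$

Let $t_*=t^{1+2/\Lambda}$. As $\ln(1/t)=O(\Lambda)$, we have $t_*\ge\varepsilon/(C\Lambda^2)$.

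We join $a$ to $b$ by a holomorphic curve. If $\rho_j>0$, define

$$d_j=\lfloor D\ln(1/\rho_j)\rfloor\ge\Lambda/2,\qquad u_j(s)=B_{-a_j}\big(\beta_js^{d_j}\big).$$

If $\rho_j=0$, put $d_j=\infty$ and $u_j\equiv a_j$. With $R=e^{1/D}$, the curve has three properties.

- We have $u_j(1)=b_j$, and $u_j-a_j$ vanishes to order $d_j$ at $0$.
- The function $u_j$ is holomorphic near the disc $|s|\le R$, and $|u_j|\le1$ on that disc. This holds because $\rho_jR^{d_j}\le1$ when $\rho_j>0$.
- For $|s|\le1$ we have $|u_j(s)|\le\gamma$, by Fact 1.

For complex $s,w$, define a bilinear form on functions $\{0,1\}^n\to\mathbb R$ by its values on monomials:

$$\Gamma_{s,w}(y^T,y^U)=\prod_{j\in T\setminus U}u_j(s)\prod_{j\in U\setminus T}u_j(w)\prod_{j\in T\cap U}b_j .$$

Then $\Gamma_{1,1}(g,h)=\mathbb E_q[gh]$ and $\Gamma_{s,w}(g,h)=\Gamma_{w,s}(h,g)$. Writing $[\cdot]$ for a Taylor coefficient at the origin, our surrogate is the real bilinear form

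$$Q=2\sum_{\mu<k}[s^\mu]\,\Gamma_{s,1}-\sum_{\mu<k}\sum_{\nu<k}[s^\mu w^\nu]\,\Gamma_{s,w}. \tag{3}$$

**Lemma 1.** *For every real function $h$ and all sets $S,T,U$:*

1. *$|\mathbb E_qh^2-Q(h,h)|\le(2Dt)^2\|h\|_A^2$.*
2. *$|Q(y^T,y^U)|\le3k^2\gamma^{|T|}$.*
3. *$|Q(\chi_S,y^U)|\le3k^2(2/\kappa)^{|S|}$, and $Q(\chi_S,y^U)=0$ unless $S\setminus U\in\mathcal F(t_*)$.*

*Proof.* Expand $\Gamma_{s,w}(h,h)=\sum c_{\mu\nu}s^\mu w^\nu$. This function is bounded by $\|h\|_A^2$ for $|s|,|w|\le R$, so Cauchy's estimate gives $|c_{\mu\nu}|\le\|h\|_A^2R^{-\mu-\nu}$. Since $c_{\mu\nu}=c_{\nu\mu}$, the number $Q(h,h)$ is the sum of $c_{\mu\nu}$ over the pairs with $\min(\mu,\nu)<k$. The sum over all pairs is $\mathbb E_qh^2$. Hence

$$|\mathbb E_qh^2-Q(h,h)|\le\|h\|_A^2\Big(\frac{R^{-k}}{1-1/R}\Big)^2\le(2Dt)^2\|h\|_A^2,$$

which is part 1.

By Cauchy's estimate again, the operation in (3) sends a function bounded by $M$ on the unit bidisc to a number of size at most $(2k+k^2)M\le3k^2M$. On that bidisc $|\Gamma_{s,w}(y^T,y^U)|\le\gamma^{|T\cup U|}$, which gives part 2.

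For part 3, expanding $\chi_S$ into monomials gives

$$\Gamma_{s,w}(\chi_S,y^U)=\prod_{j\in S\setminus U}\frac{u_j(s)-a_j}{\sigma_j}\prod_{j\in S\cap U}\frac{b_j-a_ju_j(w)}{\sigma_j}\prod_{j\in U\setminus S}u_j(w).$$

This is bounded by $(2/\kappa)^{|S|}$ on the unit bidisc. It vanishes at $s=0$ to order at least $\sum_{j\in S\setminus U}d_j$. So $Q(\chi_S,y^U)\ne0$ forces $\sum_{j\in S\setminus U}d_j\le k-1<D\ln(1/t)$. For these $j$ we have

$$\ln(1/\rho_j)\le\frac{d_j+1}{D}\le\Big(1+\frac2\Lambda\Big)\frac{d_j}{D}.$$

Summing over $j\in S\setminus U$ gives $\prod_{j\in S\setminus U}\rho_j\ge t_*$. □

Part 3 shows that the surrogate can be estimated under $p$, with variance governed by $N$.

**Lemma 2.** *For $|U|\le L$, let $W_U=\sum_SQ(\chi_S,y^U)\chi_S$. Then $Q(h,y^U)=\mathbb E_p[hW_U]$ for every $h$, and $\mathbb E_pW_U^2\le\varepsilon^{-C}N(t_*)$.*

*Proof.* The identity follows from linearity and orthonormality. By Lemma 1, $W_U$ has at most $2^LN(t_*)$ nonzero coefficients. Each has $|S|\le L+\kappa^{-1}\ln(1/t_*)=O(\Lambda)$, and so has size at most $\varepsilon^{-C}$. Parseval's identity finishes the proof. □

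The surrogate also changes very little when the lists are truncated.

**Lemma 3.** *Every ranking model $f$ satisfies*

$$\sum_i\max_U|Q(f_i-f_i^L,y^U)|\le\tau,\qquad\mathbb E_q\|f-f^L\|_1\le\tau,\qquad\mathrm{err}_q(f,f^L)\le\sqrt\tau.$$

*Proof.* By Proposition 1 and Lemma 1, the first sum is at most $\sum_{l\ge L}6k^2\gamma^l$, which is at most $\tau$ by (2). Truncation changes a customer's decision only if her first $L$ products are all absent. This has probability at most $(1-\kappa)^L\le\gamma^L\le\tau$, which gives the second bound. The third follows because every coordinate of $f-f^L$ lies in $[0,1]$. □

## 4 Fourier-based Learning under Shift

### 4.1 Data Access Model

A *sample* consists of an assortment $x$ drawn according to $p$, together with the decision of one customer drawn according to $f(x)$. The learner knows $p$ and $q$. Let $m^*(p,q,\varepsilon)$ be the least number of samples with which some learner, for every ranking model $f$, returns a function $g$ with $\mathrm{err}_q(f,g)\le\varepsilon$ with probability at least $2/3$.

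### 4.2 Learning Arbitrary Ranking Models

**Theorem 1.** *For every ranking model $f$, Algorithm 1 uses at most*

$$\varepsilon^{-C}\,N\Big(\frac{\varepsilon}{C\ln^2(1/\varepsilon)}\Big)\,\ln\frac n\delta$$

*samples and, with probability at least $1-\delta$, returns a ranking model $g$ with $\mathrm{err}_q(f,g)\le\varepsilon$. With $n^2$ times as many samples, a variant achieves $\mathbb E_q\|f(x)-g(x)\|_1\le\varepsilon$.*

> **ALGORITHM 1: LearnUnderShift**
>
> **Input:** samples under $p$, target $q$, accuracy $\varepsilon$, confidence $\delta$.
>
> **Output:** a ranking model $g$.
>
> 1. For each $i\in[n]$ and $|U|\le L$, let $\widetilde Q_{i,U}$ be the median-of-means estimate of the expectation of $\mathbf 1\{i\text{ is bought}\}\,W_U(x)$.
> 2. Return any mixture $g$ of lists of length at most $L$ such that $|Q(g_i,y^U)-\widetilde Q_{i,U}|\le2\tau$ for all these $i$ and $U$.

Step 2 is a linear program in the weights of the lists, with $n^{O(\Lambda)}$ variables and constraints.

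*Proof of Theorem 1.* By Lemma 2, the variable in Step 1 has mean $Q(f_i,y^U)$ and variance at most $\varepsilon^{-C}N(t_*)$. There are at most $n(n+1)^L$ pairs $(i,U)$. With the stated number of samples, all estimates are therefore within $\tau$ of their means with probability at least $1-\delta$. Assume that this happens.

By Lemma 3, $f^L$ is feasible in Step 2. Let $h=f^L-g$ and $\tau_i=\max_{|U|\le L}|Q(h_i,y^U)|$. Both $f^L$ and $g$ are feasible, so $\tau_i\le4\tau$. By Proposition 1, $h$ has degree at most $L$ and $\sum_i\|h_i\|_A\le4L$. Expanding the second argument of $Q(h_i,h_i)$ into monomials and applying Lemma 1 gives

$$\mathbb E_qh_i^2\le\tau_i\|h_i\|_A+(2Dt)^2\|h_i\|_A^2. \tag{4}$$

Summing over $i$,

$$\mathrm{err}_q(f^L,g)^2\le16L\tau+(8LDt)^2=\varepsilon^2/8.$$

Together with Lemma 3, this gives $\mathrm{err}_q(f,g)\le\varepsilon$.

For the variant, estimate each mean within $\tau/n$. In Step 2, impose the constraint $\sum_i\max_U|Q(g_i,y^U)-\widetilde Q_{i,U}|\le2\tau$. Again $f^L$ is feasible, and now $\sum_i\tau_i\le4\tau$. By (4) and the Cauchy–Schwarz inequality,

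$$\sum_i\mathbb E_q|h_i|\le\sqrt{16L\tau}+8LDt=\varepsilon/2.$$

Lemma 3 completes the proof. □

### 4.3 Learning with Few Customer Types

When the model has few lists, Step 1 can be carried out by thresholding empirical Fourier coefficients. The dependence on $N$ then disappears. The proof is in Appendix B.

**Theorem 2.** *If $f$ is a mixture of at most $K$ lists, with $K$ known, then $K^2\varepsilon^{-C}\ln(n/\delta)$ samples suffice to return, with probability at least $1-\delta$, a ranking model $g$ with $\mathrm{err}_q(f,g)\le\varepsilon$.*

## 5 Lower Bounds and Optimal Experiments

All lower bounds in this section hold for the easier task of estimating the *sales* $\mathbb E_qf_1$ of product 1 within $\varepsilon$, with probability at least $2/3$. Either guarantee of Theorem 1 provides such an estimate. The parameters of Section 3.2 are no longer needed, and we reuse the letters $t$ and $k$.

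### 5.1 Hiding a Polynomial in a Ranking Model

**Lemma 4.** *Let $\phi=\sum_{T\subseteq\{2,\dots,n\}}c(T)y^T$ satisfy $|\mathbb E_q\phi|>4\varepsilon/\kappa$. Let $\pi$ be a probability distribution on these sets with $\pi(T)\ge|c(T)|$. There is a ranking model $f^0$, depending only on $\pi$, with the following property. Suppose a learner offers assortments $x^1,\dots,x^m$, possibly adaptively, and estimates the sales within $\varepsilon$ with probability at least $2/3$ for every ranking model. Then*

$$\mathbb E^0\sum_{l=1}^m\phi(x^l)^2\ge\frac19,$$

*where $\mathbb E^0$ refers to running the learner on $f^0$.*

Such a $\pi$ exists whenever $\|\phi\|_A\le1$.

*Proof.* For $\zeta\in\{-1,0,1\}$, define $f^\zeta$ as follows. The empty list and the list $(1)$ each have probability $1/4$. Otherwise, draw $T$ from $\pi$, list it in increasing order, and append product 1 with probability $(1+\zeta c(T)/\pi(T))/2$. Then

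$$f^\zeta=f^0+\tfrac\zeta4\,x_1\phi\,e_1.$$

The models differ only when $x_1=1$, and only in the probabilities of product 1 and of no purchase. Both of these probabilities are then at least $1/4$. Bounding relative entropy by $\chi^2$ divergence, the laws of one decision satisfy $\mathrm{KL}(f^0(x)\,\|\,f^{\pm1}(x))\le\phi(x)^2/2$.

Let $E$ be the expectation in the statement. By the chain rule and Pinsker's inequality, the laws of the data under $f^{1}$ and $f^{-1}$ are each within total variation $\sqrt E/2$ of the law under $f^0$. The sales under $f^1$ and $f^{-1}$ differ by $q_1|\mathbb E_q\phi|/2>2\varepsilon$, so the learner distinguishes them with probability at least $2/3$. Hence $\sqrt E\ge1/3$. □

Our polynomials are built from the averages $v_G=|G|^{-1}\sum_{j\in G}y_j$, which satisfy $\|v_G\|_A=1$. For $a\in[0,1-\kappa]$, $k\ge1$ and any product distribution, Facts 1 and 2 give

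$$\|B_a(v_G)^k\|_A\le\frac{4k}\kappa,\qquad\mathbb E\big(B_a(v_G)-B_a(\mathbb Ev_G)\big)^{2k}\le\Big(\frac{4k}{\kappa^2|G|}\Big)^k. \tag{5}$$

### 5.2 A Matching Lower Bound for Every Shift

**Theorem 3.** *For every $\eta\in(0,1)$ there are $C,\varepsilon_0>0$, depending only on $\kappa$ and $\eta$, such that for all $n,p,q$ and all $\varepsilon\le\varepsilon_0$,*

$$m^*(p,q,\varepsilon)\ge\varepsilon^C\,N(\varepsilon^{1-\eta}).$$

The idea is to group similar products and take a product of powers of Möbius maps of the group averages. Each map vanishes at the mean of its group under $p$. Using few groups keeps the norm $\|\cdot\|_A$ small.

*Proof.* Constants in this proof may depend on $\eta$. Put $t=\varepsilon^{1-\eta}$ and $\theta=\eta\kappa^2/10$.

*Grouping.* Partition the products $j\ge2$ with $\rho_j\ge t$ according to three labels:

$$\operatorname{sign}(b_j-a_j),\qquad\lfloor a_j/\theta\rfloor,\qquad\lfloor\log_{1+\theta}\ln(1/\rho_j)\rfloor.$$

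Since $\kappa\le\ln(1/\rho_j)\le\Lambda$, there are $J=O(\ln\Lambda)$ groups. Let $Z=(4\Lambda/\kappa^2)^J$. Then $Z\le\exp(O(\ln^2\Lambda))=\varepsilon^{-o(1)}$.

At least half of the sets in $\mathcal F(t)$ avoid product 1, and each has size at most $\Lambda/\kappa$. They have at most $Z$ different profiles $(|S\cap G|)_G$, so some profile $(k_G)$ is shared by at least $N(t)/(2Z)$ of them. Discard the groups with $k_G=0$.

Let $\rho_G=\min_{j\in G}\rho_j$, so that $\rho_G\ge\rho_j^{1+\theta}$ for every $j\in G$. We obtain

$$\sum_Gk_G\le\frac\Lambda\kappa,\qquad\prod_G\rho_G^{k_G}\ge t^{1+\theta},\qquad\prod_G\Big(\frac{e|G|}{k_G}\Big)^{k_G}\ge\prod_G\binom{|G|}{k_G}\ge\frac{N(t)}{2Z}. \tag{6}$$

Let $\omega_G=(2/\kappa)\sqrt{k_G/|G|}$, and call $G$ *large* if $\omega_G\le\theta\rho_G$. Write $a_G$ and $b_G$ for the averages of $a_j$ and $b_j$ over $G$. Define

$$\phi=\frac1Z\prod_{G\text{ large}}B_{a_G}(v_G)^{k_G}.$$

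By (5), $\|\phi\|_A\le1$. The factors are independent under both $p$ and $q$.

*The polynomial is small under $p$.* We have $B_{a_G}(\mathbb E_pv_G)=0$. Groups that are not large have $\omega_G/(\theta\rho_G)>1$. Therefore (5) and (6) give

$$\mathbb E_p\phi^2\le\prod_{G\text{ large}}\omega_G^{2k_G}\le\prod_G\Big(\frac{\omega_G}{\theta\rho_G}\Big)^{2k_G}\le\Big(\frac{4e}{\kappa^2\theta^2}\Big)^{\Lambda/\kappa}\frac{2Z}{t^{2+2\theta}N(t)}\le\frac{\varepsilon^{-C}}{N(t)}.$$

*Its mean is large under $q$.* Within a group, the differences $b_j-a_j$ have the same sign and $|a_j-a_G|\le\theta$. Hence

$$|b_G-a_G|=\frac1{|G|}\sum_{j\in G}\rho_j(1-a_jb_j)\ge\rho_G(1-a_Gb_G-\theta).$$

As $1-a_Gb_G\ge\kappa$, the number $\beta=|B_{a_G}(b_G)|$ is at least $(1-\theta/\kappa)\rho_G$.

Fix a large group, write $k=k_G$, and let $X=\operatorname{sign}(b_G-a_G)B_{a_G}(v_G)$. By (5), $\|X-\beta\|_{L^k}\le\theta\rho_G$ under $q$. The positive part of $X$ thus has $L^k$ norm at least $\beta-\theta\rho_G$, and its negative part has $L^k$ norm at most $\theta\rho_G$. It follows that

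$$\mathbb E_qX^k\ge(\beta-\theta\rho_G)^k-(\theta\rho_G)^k\ge(\beta-2\theta\rho_G)^k\ge\big((1-2\theta/\kappa)\rho_G\big)^k.$$

Multiply over the large groups, and use (6) and $1-2\theta/\kappa\ge e^{-4\theta/\kappa}$. This gives

$$|\mathbb E_q\phi|\ge Z^{-1}\varepsilon^{4\theta/\kappa^2}\,t^{1+\theta}\ge Z^{-1}\varepsilon^{1-\eta/2},$$

which exceeds $4\varepsilon/\kappa$ for small $\varepsilon$. Lemma 4 now yields $m^*\,\mathbb E_p\phi^2\ge1/9$, and the theorem follows. □

When all products are shifted alike, the two bounds determine the exponent exactly.

**Corollary 1.** *Fix numbers $p\in(0,1)$ and $q\in(0,1]$ with $p\ne q$, used for all products, and let $\rho=|p-q|/(p+q-pq)$. As $\varepsilon\to0$ and $n/\Lambda\to\infty$,*

$$m^*=(n/\Lambda)^{(1+o(1))\Lambda/\ln(1/\rho)}.$$

*The same formula holds for the expected $\ell_1$ error and for estimating the sales of one product.*

*Proof.* Let $k=\lfloor\ln(1/t)/\ln(1/\rho)\rfloor$. For $1\le k\le n$ we have $(n/k)^k\le N(t)\le(en/k)^k$. The factors $\varepsilon^{\pm C}$ and $n^2\ln n$ are $(n/\Lambda)^{o(\Lambda)}$. Apply Theorems 1 and 3, and then let $\eta\to0$. □

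We can also say exactly when the guarantee of Song et al. (2024) survives a shift.

**Corollary 2.** *Let $(p_j)$ and $(q_j)$ be infinite sequences within our bounds, with $\rho_j$ nonincreasing. The sample complexity on the first $n$ products is $\mathsf{poly}(\log n,1/\varepsilon)$ if and only if $\sum_j\rho_j^\alpha<\infty$ for some $\alpha>0$.*

*Proof.* If the sum is finite, apply Theorem 1 with the bound

$$N(t)\le t^{-\alpha}\prod_j(1+\rho_j^\alpha)\le t^{-\alpha}\exp\Big(\sum_j\rho_j^\alpha\Big).$$

Conversely, suppose the sample complexity is polynomial. Theorem 3 with $\eta=1/2$ gives constants $c,t_0>0$ with $N(t)\le(\ln n/t)^c$ for all $n\ge3$ and $t\le t_0$. If $\rho_n>0$, take $t=\min(\rho_n,t_0)$. Then $N(t)\ge n$, so $\rho_n\le n^{-1/c}\ln n$ for all large $n$. □

By comparison, the importance weights have bounded second moment only when $\sum_j\rho_j^2<\infty$. If $\rho_j$ is of order $j^{-1/10}$, that moment is $\exp(\Theta(n^{4/5}))$, yet ranking models can be learned from $\mathsf{poly}(1/\varepsilon)\log n$ samples.

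### 5.3 Designing the Experiment

Fix $0<q^-<q^+\le1$. The learner now chooses $m$ assortments and observes one decision on each. Afterwards it is told a target $q\in[q^-,q^+]^n$. It must achieve $\mathrm{err}_q\le\varepsilon$ with probability at least $2/3$, for every fixed $f$ and $q$.

A design is *non-adaptive* if its assortments do not depend on the observed decisions. They may have any joint distribution. In particular, their sizes may vary, and they may come in correlated pairs as in Goldreich–Levin algorithms.

Let $\lambda(z)=z/(2-z)$. A direct computation gives $\rho_j=|\lambda(p_j)-\lambda(q_j)|/(\lambda(p_j)+\lambda(q_j))$. Define $p^*$ and $\rho^*$ by

$$\lambda(p^*)=\sqrt{\lambda(q^-)\lambda(q^+)},\qquad\rho^*=\frac{\sqrt{\lambda(q^+)}-\sqrt{\lambda(q^-)}}{\sqrt{\lambda(q^+)}+\sqrt{\lambda(q^-)}}.$$

If $p_j=p^*$, then $\rho_j\le\rho^*$ for every $q_j\in[q^-,q^+]$, with equality at both endpoints.

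**Theorem 4.** *Let $\varepsilon\to0$ and $n/\Lambda\to\infty$.*

1. *The optimal non-adaptive design uses $(n/\Lambda)^{(1+o(1))\Lambda/\ln(1/\rho^*)}$ purchases. Offering each product independently with probability $p^*$ attains this bound.*
2. *Every adaptive design needs at least $(n/\Lambda)^{(1-o(1))\Lambda/\ln(2/(q^+-q^-))}$ purchases.*

For the interval $[1/5,1]$ we get $p^*=\rho^*=1/2$. The optimal non-adaptive exponent is then asymptotic to $\log_2(1/\varepsilon)$, and no adaptive design does asymptotically better than $\log_{5/2}(1/\varepsilon)$.

*Proof.* Take $\kappa=\min(q^-,1-p^*,1/2)$. The upper bound follows from Theorem 1, as in Corollary 1.

For the lower bounds, form $n'=\lfloor(n-1)/2\rfloor$ disjoint pairs from the products $2,\dots,n$. A *split* places one member of each pair in $G_1$ and the other in $G_2$. Its target $q$ equals $q^-$ on $G_1$ and $q^+$ elsewhere. For $a\in[0,1-\kappa]$, let

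$$X_a=\tfrac12\big(B_a(v_{G_1})-B_a(v_{G_2})\big).$$

Fix any assortment $x$ and choose the split uniformly at random. Then $v_{G_1}-v_{G_2}$ is an average of $n'$ independent symmetric variables in $[-1,1]$. Facts 1 and 2 give

$$\mathbb E_{\rm split}\,X_a(x)^{2k}\le\Big(\frac{4k}{\kappa^2n'}\Big)^k. \tag{7}$$

*Non-adaptive designs.* Take $a=1-p^*$, so that $B_a(1-q^-)=\rho^*$ and $B_a(1-q^+)=-\rho^*$. Fix $\eta\in(0,1)$, and let $k$ be the largest even integer not exceeding $(1-\eta)\Lambda/\ln(1/\rho^*)$. Put $\phi=(\kappa/(4k))^2X_a^k$. The binomial theorem and (5) give $\|\phi\|_A\le1$.

By (5), $\mathbb E_qX_a\ge\rho^*-2/(\kappa\sqrt{n'})$. Since $k$ is even, Jensen's inequality gives $\mathbb E_q\phi\ge\varepsilon^{1-\eta+o(1)}>4\varepsilon/\kappa$. So Lemma 4 applies to every split.

The law of the assortments does not depend on the split. We may therefore average the conclusion of Lemma 4 over splits and use (7), which yields

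$$m\ge\frac19\Big(\frac{\kappa^2n'}{4k}\Big)^k. \tag{8}$$

Letting $\eta\to0$ proves part 1.

*Adaptive designs.* Take $a=0$ and $\phi=X_0^k=((v_{G_1}-v_{G_2})/2)^k$, where $k$ is the largest even integer not exceeding $(1-\eta)\Lambda/\ln(2/(q^+-q^-))$. By Jensen's inequality,

$$\mathbb E_q\phi\ge\big((q^+-q^-)/2\big)^k\ge\varepsilon^{1-\eta}.$$

Let $\pi$ be the law of the set of products seen in $k$ independent uniform draws from the $2n'$ paired products. Then $\pi(T)$ is the coefficient of $y^T$ in $((v_{G_1}+v_{G_2})/2)^k$, so it dominates the absolute coefficient of $y^T$ in $\phi$.

This $\pi$, and hence $f^0$, is the same for every split. The target is revealed only after the experiment, so under $f^0$ the law of the assortments again does not depend on the split. Thus (8) holds with the new $k$, and letting $\eta\to0$ proves part 2. □

## 6 Conclusion

The cost of carrying a ranking model from one product distribution to another is a count of Fourier bases, selected by the pseudo-hyperbolic distances between the two distributions. This count gives the exact quasi-polynomial exponent for a common shift. It also identifies the shifts that cost only a polynomial factor, and it leads to an optimal non-adaptive experiment.

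Three questions remain open. We have not determined the polynomial factors in $1/\varepsilon$. Our linear program has size $n^{O(\log(1/\varepsilon))}$ even when few samples suffice. Finally, the two parts of Theorem 4 leave a gap in the constant of the exponent, and we do not know whether adaptivity improves it.

## Notes

1. Some restriction on the choice model is necessary. For every Boolean function $h$, the map $x\mapsto x_1h(x_2,\dots,x_n)e_1$ is a choice function. Arbitrary choice functions therefore need $2^{\Omega(n)}$ queries even without a shift, so Theorems 4 and 7 of Song et al. (2024) cannot hold in their stated generality. Their truncation argument does apply to ranking models. None of our proofs relies on those theorems.

## Appendix

### A Omitted Proofs in Section 2

*Proof of Fact 1.* For part 1, symmetry lets us assume $a\ge b$. Then $(a-b)/(1-ab)\le a\le1-\kappa$.

For part 2, the identity $1-|B_{-a}(z)|^2=(1-a^2)(1-|z|^2)/|1+az|^2$ shows that

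$$|B_{-a}(z)|\le B_{-a}(|z|)=1-\frac{(1-a)(1-|z|)}{1+a|z|}\le\gamma.$$

For part 3, $|B_a'(z)|=(1-a^2)/|1-az|^2\le(1+a)/(1-a)\le2/\kappa$.

For part 4, write $B_a(z)^k=\sum_lc_lz^l$. Its derivative is bounded by $2k/\kappa$ on the unit circle, so $\sum_ll^2c_l^2\le(2k/\kappa)^2$. We also have $|c_0|\le1$ and $\sum_{l\ge1}l^{-2}<2$. The Cauchy–Schwarz inequality gives $\sum_l|c_l|\le1+2\sqrt2\,k/\kappa\le4k/\kappa$. □

*Proof of Fact 2.* Hoeffding's inequality gives $\Pr[|v-\mathbb Ev|>u]\le2e^{-2lu^2}$. Integrating against $2ku^{2k-1}\,du$ bounds the moment by $2\,k!/(2l)^k\le(k/l)^k$. □

### B Omitted Proof in Section 4.3

*Proof of Theorem 2.* We use the parameters of Section 3.2. By the proof of Theorem 1, it suffices to estimate every $Q(f_i,y^U)$ with $|U|\le L$ within $\tau$.

Let $d=L+\lfloor\kappa^{-1}\ln(1/t_*)\rfloor=O(\Lambda)$. By Lemma 1,

$$Q(f_i,y^U)=\sum_{|S|\le d}\widehat f_i(S)\,Q(\chi_S,y^U),$$

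and each multiplier has size at most $H=3k^2(2/\kappa)^d\le\varepsilon^{-C}$. It is therefore enough to estimate the coefficients $\widehat f_i(S)$ with $|S|\le d$ with total absolute error at most $\tau/H$.

The variable $\mathbf 1\{i\text{ is bought}\}\chi_S(x)$ has mean $\widehat f_i(S)$ and variance at most $1$. So for $\theta\in(0,1)$, all these coefficients can be estimated within $\theta$, with probability at least $1-\delta$, from $O(\theta^{-2}d\ln(n/\delta))$ samples. Replace each estimate $z$ by the point of $[z-\theta,z+\theta]$ nearest to $0$. This point lies between $0$ and $\widehat f_i(S)$, so its error is at most $\min(2\theta,|\widehat f_i(S)|)$.

Let $L'$ be a second truncation length. The model $f^{L'}$ has at most $KL'2^{L'}$ nonzero Fourier coefficients, counted over all coordinates. These positions contribute at most $2\theta KL'2^{L'}$ to the total error.

At every other position, the coefficient of $f$ equals that of $f-f^{L'}$. Since $y^T=\prod_{j\in T}(a_j+\sigma_j\chi_{\{j\}})$, the absolute Fourier coefficients of $y^T$ in degrees at most $d$ sum to at most

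$$\kappa^{-d}\prod_{j\in T}(a_j+\kappa\sigma_j)\le\kappa^{-d}(1-\kappa/2)^{|T|}.$$

By Proposition 1, the other positions therefore contribute at most $4\kappa^{-d-1}(1-\kappa/2)^{L'}$.

Choose $L'=O(\Lambda)$ so that this last quantity is at most $\tau/(2H)$, and set $\theta=\tau/(4HKL'2^{L'})$. The total error is then at most $\tau/H$. Since $\theta\ge\varepsilon^C/K$, the sample bound follows. □
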